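# On the Least Disclosure Needed for Mining Associations with Perturbation Guidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data miner estimates a measure of association from providers who each hold one independent transaction. It may use earlier reports to guide the perturbation of later ones. We determine how much the providers must disclose, counted as mutual information about each sensitive attribute and summed over providers and attributes. We assume a fixed finite set of possible transactions, an open set of distributions with probabilities bounded away from zero, and a nonconstant analytic measure. Every such measure has an algebraic *order* $h$, possibly infinite. As the error $\alpha$ tends to zero, the least disclosure with $r$ rounds is $\Theta(\alpha^{-2/\min(h,r)})$. It is $\Theta(\log(1/\alpha))$ if both $h$ and $r$ are infinite. Thus one-way randomization always costs $\Theta(\alpha^{-2})$, while with guidance an interaction among $h$ sensitive items costs $\Theta(\alpha^{-2/h})$. The lower bounds allow providers to speak repeatedly. The upper bounds use $O(\alpha^{-2})$ providers, each of whom sends one locally differentially private bit.

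## 1 Introduction

This paper studies how much private information must be given up to measure an association accurately. The setting is an online survey, with one data miner and many data providers who perturb their own transactions.

Zhang, Wang, and Zhao [1] argued that one-way randomization discloses information that the mining task does not need. They proposed that the miner send a *perturbation guidance*, namely a projection computed from the reports received so far. In their simulations this reduced disclosure about fivefold. Their proposal raises a basic question: how much can guidance save, over all possible schemes?

We answer this question up to constant factors, for a fixed finite set of transactions whose probabilities are bounded away from zero. The metric of [1] counts unwanted items that appear in a report. We use mutual information, which also counts what the miner can infer from correlated items. The answer has the following features.

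- **The saving can be unbounded.** Suppose each item is sensitive. Estimating an $h$-way log-linear interaction to within $\alpha$ costs $\Theta(\alpha^{-2})$ nats without guidance and $\Theta(\alpha^{-2/h})$ nats with it. At high accuracy, longer associations are cheaper.
- **Every analytic measure is classified.** The only possible rates are $\alpha^{-2},\alpha^{-1},\alpha^{-2/3},\dots$ and $\log(1/\alpha)$. Support always has the first rate. The confidence of a rule whose antecedent contains all the sensitive items has the last.
- **The value of each round is determined.** With $r\le h$ rounds the cost is $\Theta(\alpha^{-2/r})$. Interaction beyond $h$ rounds gains at most a constant factor.
- **The usual guarantees are kept.** Our schemes are locally differentially private and use $O(\alpha^{-2})$ providers, the same rate as estimation without privacy.

Sect. 2 gives the models and reviews earlier approaches. Sect. 3 describes the schemes, and Sect. 4 proves the matching bounds. Sect. 5 treats Markov random fields on many items, and Sect. 6 concludes.

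## 2 Approaches

We first describe the data and the miner. We then explain what earlier approaches leave open and how ours works.

### 2.1 Model of Data and Associations

Let $X$ be a finite set of possible transactions, for example all subsets of $n$ items. Provider $j$ holds $t_j\in X$. The transactions are drawn independently from an unknown distribution $P$ of full support.

We write $P[f]$ for the mean of $f$ under $P$. The norm $\|\cdot\|_\infty$ is the maximum norm, and $\|\cdot\|$ is the Euclidean norm. The *tilt* of a distribution $P$ by a function $u$ is
$$P\oplus u=Pe^{u}/P[e^u].$$

The *sensitive attributes* are nonconstant functions $S_1,\dots,S_k$ on $X$, with $k\ge1$. A *sensitive event* is the indicator of a nonempty level set of some $S_a$. Let $V_0$ be the constants, and let $V_h$ be the span of all products of $h$ sensitive events. Then
$$V_0\subseteq V_1\subseteq V_2\subseteq\cdots,\qquad V_iV_j\subseteq V_{i+j}.$$
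For $h\ge k$, the space $V_h$ consists of all functions of $S=(S_1,\dots,S_k)$.

A *measure* is a nonconstant real-analytic function $\psi$ on the distributions of full support.

**Definition 1.** *The order of $\psi$ is the least $h$ such that $\psi(P\oplus v)\ne\psi(P)$ for some $P$ and some $v\in V_h$. If there is no such $h$, the order is infinite.*

For example, let $X=\{0,1\}^n$ and let each item be sensitive. Then $V_h$ consists of the polynomials of degree at most $h$. The *interaction* of a nonempty itemset $B$ is
$$\theta_B(P)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\ln P(B'),$$
where $P(B')$ is the probability that the transaction equals $B'$. This is the coefficient of the monomial $x_B=\prod_{a\in B}x_a$ in $\ln P$, so its order is $|B|$. Table 1 lists further examples, with the rates that Theorem 1 gives.

**Table 1.** Least disclosure with unrestricted rounds

| Sensitive attributes | Measure | Order | Disclosure |
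|---|---|---|---|
| each item | support, confidence, lift | $1$ | $\alpha^{-2}$ |
| each item | odds ratio of two items, the others fixed | $2$ | $\alpha^{-1}$ |
| each item | interaction of $h$ items | $h$ | $\alpha^{-2/h}$ |
| each pair of items | interaction of $h$ items | $\lceil h/2\rceil$ | $\alpha^{-2/\lceil h/2\rceil}$ |
| each item of $B$ | confidence of $B\Rightarrow c$, with $c\notin B$ | $\infty$ | $\log(1/\alpha)$ |

Support has order one for every choice of sensitive attributes. Indeed, its derivative along a sensitive event is a covariance of two nonconstant indicators, and this cannot vanish for all $P$.

### 2.2 Model of the Data Miner

A *protocol* has any finite number of providers, finitely many steps, and finite message alphabets. In each step, either the miner tosses public coins or one provider sends a message. The speaker is determined by the public record. Its message may depend on that record, its transaction, and its private coins. Providers may speak many times. The complete record is the *transcript* $\omega$, and $\pi_P$ denotes its law.

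In an *$r$-round protocol*, each round begins with the miner's coins. Each provider then sends at most one message, without seeing the other messages of that round. One-way randomization is the case $r=1$. We write $r=\infty$ when rounds are unrestricted.

As in [1], the miner is honest but curious. The protocol does not know $P$, but we measure disclosure against an observer who does. Thus a report counts as safe only if it remains safe after the population has been learned.

### 2.3 Previous Approaches

Randomization goes back to Warner [2] and was applied to association rules in [3, 4]. Its standard guarantee is $\varepsilon$-local differential privacy [5]: changing a transaction changes the probability of its report by a factor of at most $e^\varepsilon$. Mutual information was used as a privacy metric in [6]. Lower bounds such as [7, 8] limit accuracy in terms of information about the *whole* record. They do not apply when a report may reveal much about a combination of attributes and little about each one.

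For known $P$, a report can be informative and yet independent of a sensitive attribute [9], or of each of several attributes [10]. These constructions are the closest predecessors of ours. They use functions orthogonal to $V_1$ under $P$.

For unknown $P$, the works [11–13] design or assess a mechanism using an available sample, and bound the effect of the estimation error. Collecting that sample also discloses information. Once it is charged for, such a design is a two-round protocol, and Theorem 1 shows that it costs $\Omega(1/\alpha)$.

Two further ingredients are classical. The hierarchy of interactions is that of log-linear models [14]. For two sensitive items, having order above one is the scaling invariance discussed in [15]. Projection against higher-order terms is used in statistics to reduce sensitivity to nuisance parameters [16, 17]. To our knowledge, the connection with disclosure, the resulting exponents, and the lower bounds for orders above one and for multiple rounds are new.

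### 2.4 The New Approach

Code two items as $x_1,x_2\in\{-1,1\}$. If both have mean zero, then $x_1x_2$ is independent of each item, although it measures their association. If the means are known only to within $\rho$, a report of the suitably centered product discloses about $\rho^2$ nats. Learning the means to that accuracy costs about $\rho^{-2}$. With $m$ reports, the total $\rho^{-2}+m\rho^2$ can be made of order $\sqrt m$.

We iterate this idea. In round $s$, providers report functions that are orthogonal to $V_{s-1}$ under the current estimate of $P$. Such a function, multiplied by a sensitive event, is still orthogonal to $V_{s-2}$. Hence the large, low-order errors of the estimate cause no disclosure. Only the small error left by the previous round does.

## 3 Communication Protocol and Its Components

### 3.1 The Communication Protocol

Fix $\varepsilon>0$ and put $\lambda_0=\tanh(\varepsilon/2)$. A round is specified by guidance functions $g_1,\dots,g_N:X\to[-1,1]$, an amplitude $0<\lambda\le\lambda_0$, and a number $m'$ of new providers.

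The miner proceeds as follows.

- **M1.** For each provider, draw $i\in\{1,\dots,N\}$ uniformly and send $g_i$ and $\lambda$.
- **M2.** Estimate $P[g_i]$ by $N/(\lambda m')$ times the sum of the replies to $g_i$.

A provider holding $t$ proceeds as follows.

- **P1.** Evaluate $g_i(t)$.
- **P2.** Reply $+1$ with probability $(1+\lambda g_i(t))/2$, and $-1$ otherwise.

Each provider replies once. Since $(1+\lambda_0)/(1-\lambda_0)=e^\varepsilon$, the protocol is $\varepsilon$-locally differentially private for any guidance.

### 3.2 Computation of the Guidance

We state the first scheme for log-linear models, so that it also serves in Sect. 5. Let $U$ be a linear space of functions containing the constants, and let $\Theta\subset U$ be compact and convex. The model $\mathcal M$ consists of the distributions proportional to $e^\theta$ with $\theta\in\Theta$. It is *$\kappa$-regular*, for $\kappa\ge2$, if
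$$\|u\|_\infty\le\kappa\,Q[u^2]^{1/2}\qquad(u\in U,\ Q\in\mathcal M).\tag{1}$$

**Scheme A.** The parameters are positive integers $d$ and $m$, with $V_d\subseteq U$. Put $\rho=m^{-1/(2d)}$ and $\kappa'=e^d\kappa$. Round $s=1,\dots,d$ uses $m$ providers and amplitude $\lambda_s=\lambda_0\rho^{d-s}$. In each round the miner chooses functions $g_i$, sends $g_i/\kappa'$ as guidance, and rescales the results to obtain estimates $\hat\mu_i$ of $P[g_i]$.

1. In round 1, the $g_i$ are an orthonormal basis of $U$ in $L^2(Q_0)$, for a fixed $Q_0\in\mathcal M$. Choose $Q_1\in\mathcal M$ to minimize $\sum_i(Q_1[g_i]-\hat\mu_i)^2$.
2. In round $s\ge2$, the $g_i$ are an orthonormal basis of $U\cap V_{s-1}^\perp$ in $L^2(Q_{s-1})$. Put $\hat w=\sum_i\hat\mu_ig_i$, and replace $\hat w$ by zero if $\|\hat w\|_\infty>1$. Set $Q_s=Q_{s-1}\oplus\hat w$. If the basis is empty, no reports are needed and $\hat w=0$.
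3. Output $Q_d$.

We have $Q_s\ge e^{-2d}Q_1$, so (1) holds for every $Q_s$ with $\kappa'$ in place of $\kappa$. Applying it to $u=\sum_i g_i(x)g_i$ gives
$$\sum_i g_i(x)^2\le\kappa'^2\qquad(x\in X).\tag{2}$$
Thus the guidance takes values in $[-1,1]$. Averaging (2) also shows that each basis has at most $\kappa'^2$ members.

**Scheme B.** This scheme is a stochastic approximation [18] for measures of infinite order. Suppose $P(x)\ge b>0$ for all $x$, and let $m\ge2$. Let $p(x)$ be the conditional probability of $x$ given $S=S(x)$. Then $p$ belongs to the convex set $\mathcal C$ of vectors in $[b,1]^X$ that sum to one on each level set of $S$.

Put $\gamma=1-b$ and $R=\lceil\log_{1/\gamma}m\rceil$. Start from any $p_0\in\mathcal C$. Round $s=1,\dots,R$ uses $m_s=\lceil\gamma^{-s}+m/R\rceil$ providers, amplitude $\lambda_s=\lambda_0(\gamma^sm_s)^{-1/2}$, and guidance
$$g_x(t)=\mathbf 1[t=x]-p_{s-1}(x)\,\mathbf 1[S(t)=S(x)]\qquad(x\in X).$$
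If $\hat\mu$ is the vector of estimates, $p_s$ is the Euclidean projection of $p_{s-1}+\hat\mu$ onto $\mathcal C$. The output is the distribution under which $S$ is uniform on its range and the conditional law is $p_R$.

Both schemes output a distribution. The miner estimates $\psi(P)$ by evaluating $\psi$ on it.

## 4 Analysis on Accuracy and Privacy

### 4.1 Metrics and Main Result

Let $\mathcal P$ be a nonempty open set of distributions on $X$, all of whose probabilities are at least some $b>0$.

**Definition 2.** *A protocol is $\alpha$-accurate for $\psi$ if its estimate, computed from the transcript, is within $\alpha$ of $\psi(P)$ with probability at least $2/3$ for every $P\in\mathcal P$.*

**Definition 3.** *The disclosure of a protocol under $P$ is*
$$\Lambda(P)=\sum_j\sum_{a=1}^k I_P\big(S_a(t_j);\omega\big).$$
*Let $\Lambda_r^*(\alpha)$ be the infimum of $\sup_{P\in\mathcal P}\Lambda(P)$ over all $\alpha$-accurate $r$-round protocols.*

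**Theorem 1.** *Fix $X$, the sensitive attributes, $\mathcal P$, a measure $\psi$ of order $h$, and $r\in\{1,2,\dots,\infty\}$. Put $d=\min(h,r)$. As $\alpha\to0$,*
$$\Lambda_r^*(\alpha)=\begin{cases}\Theta(\alpha^{-2/d})&\text{if }d<\infty,\\ \Theta(\log(1/\alpha))&\text{if }d=\infty.\end{cases}$$
*For every fixed $\varepsilon>0$, this rate is attained by an $\varepsilon$-locally differentially private protocol with $O(\alpha^{-2})$ providers. Each provider sends one bit and discloses $O(\alpha^2\Lambda_r^*(\alpha))$. All constants may depend on the fixed objects.*

For $d\ge2$, every provider's disclosure therefore tends to zero while accuracy improves at the usual square-root rate. Sect. 4.2 proves the upper bounds, and Sects. 4.3 and 4.4 prove the lower bounds.

### 4.2 Performance of the Schemes

**Lemma 1.** *Consider one round of Sect. 3.1.*

*(a) Given the earlier rounds, each estimate is unbiased. Its error has $L^p$ norm at most $C_pN/(\lambda\sqrt{m'})$ for every finite $p\ge1$.*

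*(b) Each provider of the round discloses at most*
$$\lambda^2\,\mathbb E\max_{i,\varphi}\big(P[g_i\varphi]/P[\varphi]\big)^2$$
*about each sensitive attribute, where $\varphi$ ranges over the sensitive events.*

*Proof.* Each estimate is an average of $m'$ conditionally independent unbiased terms bounded by $N/\lambda$. Hoeffding's inequality gives (a).

The record before a provider's reply is independent of its transaction. The later record depends on that transaction only through the reply. Thus the disclosure about $S_a$ is the mutual information between $S_a$ and the reply, given the preceding record. This is at most the mean relative entropy between the law of the reply given $S_a$ and a fair coin. For a sign with mean $z$, that relative entropy is at most $z^2$. On the event $\varphi$ we have $z=\lambda P[g_i\varphi]/P[\varphi]$. ∎

**Theorem 2.** *Let $P$ belong to a $\kappa$-regular model with $V_d\subseteq U$. In Scheme A, each provider discloses at most $C\kappa^Cm^{1/d-1}$ about each sensitive attribute. For $1\le i\le d$,*
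$$\mathbb E\min_{v\in V_{i-1}}\|\ln(P/Q_d)-v\|_\infty^2\le C\kappa^Cm^{-i/d}.\tag{3}$$
*Here $C$ depends only on $d$ and $\varepsilon$.*

*Proof.* Say that a random number or function $\xi$ has *weight $i$* if, for every finite $p\ge1$,
$$(\mathbb E\|\xi\|_\infty^p)^{1/p}\le C_p\kappa^C\rho^i,$$
where $C$ depends only on $d$, and $C_p$ only on $p,d,\varepsilon$. By Hölder's inequality, weights add under multiplication. Since $\rho\le1$, a weight implies all smaller weights. By Lemma 1(a) and (2), the estimation errors of round $s$ have weight $s$.

We prove by induction that
$$\ln(P/Q_s)=u_1+\dots+u_{s-1}+e_s,\tag{4}$$
where $u_i\in V_i$ has weight $i$ and $e_s\in U$ has weight $s$. The case $s=d$ gives (3).

*Round 1.* Put $\delta=\ln(P/Q_1)\in U$, and let $\eta$ be the Euclidean error of $\hat\mu$. By the choice of $Q_1$, the vectors $(P[g_i])_i$ and $(Q_1[g_i])_i$ are within $2\eta$. Hence
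$$P[\delta]-Q_1[\delta]\le2\eta\|\delta\|_\infty.$$
The distributions $Q_1\oplus z\delta$, for $0\le z\le1$, belong to $\mathcal M$. Also $\min\delta\le0\le\max\delta$, so $\delta$ is at distance at least $\|\delta\|_\infty/2$ from every constant. By (1),
$$P[\delta]-Q_1[\delta]=\int_0^1\operatorname{Var}_{Q_1\oplus z\delta}(\delta)\,dz\ge\frac{\|\delta\|_\infty^2}{4\kappa^2}.$$
Thus $\|\delta\|_\infty\le8\kappa^2\eta$, which proves (4) for $s=1$. By Lemma 1(b), each provider of this round discloses at most $\lambda_1^2\le m^{1/d-1}$ per attribute.

*Expansion in round $s\ge2$.* Put $Q=Q_{s-1}$ and
$$\delta=\ln(P/Q)=u_1+\dots+u_{s-2}+e_{s-1}.$$
This function has weight one. Taylor's theorem and $Q[e^\delta]=1$ give
$$Q\Big[\Big|e^\delta-\sum_{i<s}\delta^i/i!\Big|\Big]\le\|\delta\|_\infty^s\,Q[1+e^\delta]=2\|\delta\|_\infty^s.$$
Expand the powers of $\delta$. A product of the $u_i$ whose indices sum to $l$ lies in $V_l$ and has weight $l$. A product containing $e_{s-1}$ has weight $s-1$, and it has weight $s$ if it has a second factor. Collecting terms in two ways, we obtain
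$$e^\delta=v'+\xi',\qquad v'\in V_{s-2},\quad Q[|\xi'|]\text{ of weight }s-1,\tag{5}$$
$$e^\delta=\delta+v''+\xi'',\qquad v''\in V_{s-1},\quad Q[|\xi''|]\text{ of weight }s.\tag{6}$$

*Disclosure in round $s$.* For a sensitive event $\varphi$, the product $v'\varphi$ lies in $V_{s-1}$, so it is orthogonal to each $g_i$. By (5),
$$|P[g_i\varphi]|=|Q[\xi'g_i\varphi]|\le\kappa'Q[|\xi'|].$$
Moreover $P[\varphi]\ge\kappa^{-2}$ by (1). Lemma 1(b) therefore bounds the disclosure by
$$C\kappa^C\lambda_s^2\rho^{2s-2}\le C\kappa^Cm^{1/d-1}.$$

*Update in round $s$.* Let $\Pi f=\sum_iQ[fg_i]g_i$ be the projection onto $U\cap V_{s-1}^\perp$. By (2), $\|\Pi f\|_\infty\le\kappa'^2Q[|f|]$. By (6),
$$\sum_iP[g_i]g_i=\Pi e^\delta=\Pi e_{s-1}+\Pi\xi''.$$
So, before the possible replacement by zero, $\hat w-\Pi e_{s-1}$ has weight $s$ and $\hat w$ has weight $s-1\ge1$. The replacement changes $\hat w$ by at most $\|\hat w\|_\infty^s$, so both statements remain true afterwards.

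Now put
$$u_{s-1}=e_{s-1}-\Pi e_{s-1}+\ln Q[e^{\hat w}],\qquad e_s=\Pi e_{s-1}-\hat w.$$
Since $e_{s-1}\in U$, we have $u_{s-1}\in V_{s-1}$. It has weight $s-1$ because $|\ln Q[e^{\hat w}]|\le\|\hat w\|_\infty$. This proves (4). ∎

*Proof of the upper bound in Theorem 1 for finite $d$.* Take $U=\mathbb R^X$ and $\Theta=[\ln b,0]^X$. This model contains $\mathcal P$ and is regular with $\kappa=\sqrt{|X|/b}$.

By (3), $\ln(P/Q_d)=v+\xi$ with $v\in V_{d-1}$ and $\mathbb E\|\xi\|_\infty^2=O(1/m)$. Since $d-1<h$,
$$\psi(Q_d)=\psi(Q_d\oplus v)=\psi(P\oplus(-\xi)).$$
It follows that $|\psi(Q_d)-\psi(P)|\le C\|\xi\|_\infty$. For $\|\xi\|_\infty\le1$ this is the Lipschitz property of $\psi$ on a compact set. Otherwise it holds because $P$ and $Q_d$ lie in a fixed compact set, on which $\psi$ is bounded.

Take $m$ to be a large multiple of $\alpha^{-2}$. Chebyshev's inequality gives $\alpha$-accuracy, and the $dm$ providers disclose $O(m^{1/d})$ in total. ∎

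*Proof of the upper bound for $d=\infty$.* In Scheme B,
$$P[g_x]=P(S=S(x))\,\big(p(x)-p_{s-1}(x)\big).$$
The update therefore shrinks each coordinate of the error by a factor of at most $\gamma$ and adds centered noise. Projection onto $\mathcal C$ does not increase the distance to $p$. By Lemma 1(a),
$$\mathbb E\|p_s-p\|^2\le\gamma^2\,\mathbb E\|p_{s-1}-p\|^2+C\gamma^s.$$
Hence $\mathbb E\|p_s-p\|^2=O(\gamma^s)$.

Given any value of $S$, the mean of $g_x$ is at most $\|p_{s-1}-p\|$ in absolute value. The same is then true given any sensitive event. By Lemma 1(b), a provider of round $s$ discloses $O(\lambda_s^2\gamma^s)=O(1/m_s)=O(R/m)$. The total is $O(R)=O(\log m)$, and there are $O(m)$ providers.

A measure of infinite order depends only on $p$, and it is Lipschitz on $\mathcal C$. Its mean squared error is thus $O(1/m)$. Again take $m$ to be a large multiple of $\alpha^{-2}$. ∎

### 4.3 The Limit Set by the Order

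Consider any protocol. Given all transactions, the probability of a partial transcript has the product form $c\prod_jL_j(t_j)$, as is standard in communication complexity [19]. After $\tau$ steps, the posterior $q_{j,\tau}^P$ of $t_j$ under $P$ is therefore proportional to $PL_j$. It follows that only the speaker's posterior changes in a step, and that
$$q_{j,\tau}^{P\oplus u}=q_{j,\tau}^P\oplus u.\tag{7}$$

Under $\pi_P$, each $q^P_{j,\tau}$ is a martingale that starts at $P$. By Pinsker's inequality and optional stopping, every sensitive event $\varphi$ and every stopping time $T$ satisfy
$$\sum_j\mathbb E_P\big(q_{j,T}^P[\varphi]-P[\varphi]\big)^2\le\Lambda(P).\tag{8}$$

**Lemma 2.** *Let $P'=P(1+f)$ be a distribution with $\|f\|_\infty\le1/2$, and let $T$ be a stopping time. Under $P$ and $P'$, the laws of the transcript stopped at $T$ have total variation distance at most*
$$\Big(\sum_j\mathbb E_P\,q_{j,T}^P[f]^2\Big)^{1/2}.$$
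*The distance $\mathrm{TV}(\pi_P,\pi_{P'})$ is at most this quantity plus the $\pi_P$-probability that $T$ precedes the end.*

*Proof.* By the product form, the likelihood ratio of the stopped transcript is $\prod_j(1+q_{j,T}^P[f])$. Each $q_{j,T}^P[f]$ has mean $P[f]=0$. Since $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, the relative entropy is at most $\sum_j\mathbb E_Pq_{j,T}^P[f]^2$. Pinsker's inequality gives the first claim.

For the second, couple the stopped transcripts optimally. If they agree and the protocol has ended, the full transcripts agree. ∎

By (8) and Lemma 2, disclosure $\Lambda$ lets the miner detect a tilt in $V_1$ only at scale $\Lambda^{-1/2}$. The protocol must therefore protect the providers under all smaller tilts at once. Taking finite differences across these tilts limits what it learns about $V_h$.

Fix sensitive events $\varphi_1,\dots,\varphi_h$, and let $v$ be their product. For $0<\rho\le1$ and $J\subseteq\{1,\dots,h\}$, put
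$$w_J=\prod_{i\in J}(1+\rho\varphi_i).$$
For any distribution $q$, write $q_J=q\oplus\ln w_J$.

**Lemma 3.** *Any two distributions $q$ and $P$ satisfy*
$$|q[v]-P[v]|\le h4^h\rho^{1-h}\max_{J,i}\big|q_J[\varphi_i]-P_J[\varphi_i]\big|.$$

*Proof.* Call the maximum $e$. For $i\notin J$ we have $q[w_{J\cup\{i\}}]=q[w_J](1+\rho q_J[\varphi_i])$, and likewise for $P$. Thus $q[w_J]$ and $P[w_J]$ are products of at most $h$ factors in $[1,2]$, and corresponding factors differ by at most $\rho e$. Hence $|q[w_J]-P[w_J]|\le h2^h\rho e$. The identity
$$\rho^hv=\sum_J(-1)^{h-|J|}w_J$$
completes the proof. ∎

**Theorem 3.** *Let $\Lambda\ge1$, $\eta=2^{-h}/16$, and $\rho=\eta/(h\sqrt\Lambda)$. Suppose that a protocol has disclosure at most $\Lambda$ under each of the distributions $P_J$. Then*
$$\mathrm{TV}(\pi_P,\pi_{P\oplus\sigma v})\le1/4\qquad\text{for }0\le\sigma\le c_h\Lambda^{-h/2},$$
*where $c_h>0$ depends only on $h$.*

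*Proof.* For $i\notin J$, we have $P_{J\cup\{i\}}=P_J(1+f)$ with $f=\rho'(\varphi_i-P_J[\varphi_i])$ and $0\le\rho'\le\rho$. Applying Lemma 2 and (8) at most $h$ times gives
$$\mathrm{TV}(\pi_P,\pi_{P_J})\le h\rho\sqrt\Lambda=\eta.$$

Define the following functions of the partial transcript:
$$Z_\tau=\sum_j\big(q^P_{j,\tau}[v]-P[v]\big)^2,\qquad Y^J_\tau=\sum_{j,i}\big(q^{P_J}_{j,\tau}[\varphi_i]-P_J[\varphi_i]\big)^2.$$
By (7) and Lemma 3,
$$Z_\tau\le h^216^h\rho^{2-2h}\sum_JY^J_\tau.$$
Put $K=h^332^h\rho^{2-2h}\Lambda/\eta$. This equals $\Lambda^h$ times a constant depending only on $h$. Let $T$ be the first time that $Z_\tau>K$, or the end if there is no such time.

By (8) and Markov's inequality, the event $Y_T^J>h\Lambda/\eta$ has probability at most $\eta$ under $\pi_{P_J}$. It therefore has probability at most $2\eta$ under $\pi_P$. A union bound over $J$ gives $\pi_P(Z_T>K)\le1/8$. Also $Z_T\le K+1$ always, because a step changes only one term of $Z_\tau$.

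For $0\le\sigma\le1/4$, we can write $P\oplus\sigma v=P(1+\sigma'(v-P[v]))$ with $0\le\sigma'\le2\sigma$. Lemma 2 now gives
$$\mathrm{TV}(\pi_P,\pi_{P\oplus\sigma v})\le\frac18+2\sigma\sqrt{K+1}.$$
This is at most $1/4$ when $\sigma\le1/(16\sqrt{K+1})$. ∎

*Proof of the bound $\Omega(\alpha^{-2/h})$ in Theorem 1, for finite $h$.* The derivative of $\psi$ along some tilt $v\in V_h$ is not identically zero. By linearity, we may take $v$ to be a product of $h$ sensitive events. By analyticity, the derivative is nonzero at some $P\in\mathcal P$.

Let $\Lambda$ be the larger of the protocol's worst disclosure and a sufficiently large constant. Put $\sigma=c_h\Lambda^{-h/2}$. All distributions in Theorem 3 then lie in $\mathcal P$, and $|\psi(P\oplus\sigma v)-\psi(P)|\ge c\sigma$.

For an $\alpha$-accurate protocol, two distributions whose values of $\psi$ differ by more than $2\alpha$ have transcript laws at distance at least $1/3$. Theorem 3 thus forces $c\sigma\le2\alpha$. This gives the bound for small $\alpha$. ∎

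### 4.4 The Limit Set by the Rounds

**Theorem 4.** *In the setting of Theorem 1, every measure satisfies $\Lambda_r^*(\alpha)=\Omega(\alpha^{-2/r})$ for fixed finite $r$, and $\Lambda_\infty^*(\alpha)=\Omega(\log(1/\alpha))$.*

*Proof.* Take an $\alpha$-accurate protocol with disclosure at most $\Lambda$ on $\mathcal P$. Since both bounds tend to infinity, we may assume $\Lambda\ge1$. Constants below do not depend on the protocol, $\alpha$, or $\Lambda$.

We introduce a clock that records how much has been said about entire transactions. We show that accuracy requires the clock to reach $\alpha^{-2}$, and that advancing it quickly causes disclosure.

*Step 1: the clock.* Fix a sensitive event $\varphi$. Let $\Delta_\tau^P$ be the change in the speaker's posterior at step $\tau$, and let it be zero at a coin step. Write $\mathcal F_{\tau-1}$ for the preceding record and $P^\circ$ for the uniform distribution. Define
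$$\beta_\tau=\mathbb E_{P^\circ}\big[\|\Delta_\tau^{P^\circ}\|^2\mid\mathcal F_{\tau-1}\big],\qquad
\ell_\tau^P=\mathbb E_P\big[\Delta_\tau^P[\varphi]^2\mid\mathcal F_{\tau-1}\big].$$
The clock is $A_\tau=\sum_{i\le\tau}\beta_i$. It does not depend on $P$, and its increments are at most 2. Martingale increments are orthogonal, so (8) gives
$$\mathbb E_P\sum_\tau\ell_\tau^P\le\Lambda.\tag{9}$$

Take any two distributions in $\mathcal P\cup\{P^\circ\}$. By (7), their posteriors are related by a bounded tilt, which is a bi-Lipschitz map. The two posteriors are also within constant factors of each other, and hence so are the conditional probabilities of each next message. Therefore $\beta_\tau$ is within constant factors of $\mathbb E_P[\|\Delta_\tau^P\|^2\mid\mathcal F_{\tau-1}]$ for every $P\in\mathcal P$.

Let $T_K$ be the last time at which $A_\tau\le K$. This is a stopping time, because $\beta_{\tau+1}$ is known at time $\tau$. Orthogonality gives $\sum_j\mathbb E_P\|q_{j,T_K}^P-P\|^2\le CK$. By Lemma 2, for $\|u\|_\infty\le1/8$, the laws under $P$ and $P\oplus u$ of the transcript stopped at $T_K$ are within distance
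$$C\|u\|_\infty\sqrt K.\tag{10}$$

*Step 2: accuracy needs a long run.* The gradient of $\psi$ is nonzero somewhere in $\mathcal P$. Choose a small ball $\mathcal P'$ around such a point, with closure inside $\mathcal P$. For small $\alpha$, every $P\in\mathcal P'$ has a tilt of size $O(\alpha)$ that stays in $\mathcal P$ and changes $\psi$ by more than $2\alpha$. Accuracy, Lemma 2, and (10) give
$$1/3\le\pi_P(A_{\rm end}>K)+C\alpha\sqrt K.$$
So there is a constant $c_1>0$ such that
$$\pi_P(A_{\rm end}>c_1\alpha^{-2})\ge1/4\qquad(P\in\mathcal P').\tag{11}$$

*Step 3: an informative message discloses under a nearby distribution.* Fix $P\in\mathcal P'$. Put $P_x=P\oplus\ln(1+\rho\mathbf 1_x)$, and let $\mathcal N_\rho(P)$ consist of $P$ and all the $P_x$. We always take $\rho\le1/8$ small enough that these distributions lie in $\mathcal P$.

Call a provider *exposed* if its posterior mean of $\varphi$ under $P$ lies outside $[b/2,1-b/2]$. Let $E_\tau^P$ equal $\beta_\tau$ if the speaker is exposed before step $\tau$, and zero otherwise.

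Since $b\le P[\varphi]\le1-b$, the martingale maximal inequality and (8) show that at most $4\Lambda/b^2$ providers are ever exposed, in expectation. After a provider is first exposed, its squared posterior increments have conditional expected sum at most one. Hence
$$\mathbb E_P\sum_\tau E_\tau^P\le C\Lambda.\tag{12}$$

Now let the speaker be unexposed, with posterior $q$ under $P$. Put $M=q[\varphi]$ and $y=q(x)/(1+\rho q(x))$. By (7), its posterior mean of $\varphi$ under $P_x$ is $M+\rho y(\varphi(x)-M)$. If $y'$ is the value of $y$ after the message, then
$$\Delta_\tau^{P_x}[\varphi]=(1-\rho y')\,\Delta_\tau^P[\varphi]+\rho\,(\varphi(x)-M)(y'-y).$$
Here $|\varphi(x)-M|\ge b/2$ and $|y'-y|\ge|\Delta_\tau^P(x)|/4$. Therefore
$$|\Delta_\tau^P(x)|\le\frac8{b\rho}\Big(|\Delta_\tau^{P_x}[\varphi]|+|\Delta_\tau^P[\varphi]|\Big).$$
Square, sum over $x$, and take conditional expectations. By the comparisons in Step 1, every step satisfies
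$$\beta_\tau\le C\rho^{-2}\sum_{P'\in\mathcal N_\rho(P)}\ell_\tau^{P'}+E_\tau^P.\tag{13}$$

*Step 4: finitely many rounds.* Let $A^{(s)}$ be the clock after round $s$, and fix $P\in\mathcal P'$. We claim that for every $\eta>0$ there is a constant $C_{s,\eta}\ge1$ with
$$\pi_P\big(A^{(s)}>C_{s,\eta}\Lambda^s\big)\le\eta.\tag{14}$$
This is trivial for $s=0$. Assume it for $s-1$. Put $K=C_{s-1,\eta}\Lambda^{s-1}$ and $\rho=c\eta/\sqrt K$, with $c$ small.

Truncate the protocol just after the miner's coins of round $s$. By Lemma 2 and (10), the laws of this truncated record under $P$ and under any $P'\in\mathcal N_\rho(P)$ are within $2\eta$.

The truncated record determines every $\ell_\tau^{P'}$ through the end of round $s$. Indeed, the other messages of that round affect neither a speaker's posterior nor its rule for replying. By (9) and Markov's inequality, the sum of these terms exceeds $\Lambda/\eta$ with probability at most $\eta$ under $\pi_{P'}$. Under $\pi_P$ this probability is therefore at most $3\eta$.

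Sum (13) through round $s$, and apply Markov's inequality to (12). Except with probability $(3|X|+4)\eta$,
$$A^{(s)}\le C\rho^{-2}\Lambda/\eta=O_\eta(\Lambda^s).$$
Rescaling $\eta$ proves (14). Taking $s=r$ and $\eta=1/8$, and comparing with (11), gives $\Lambda^r=\Omega(\alpha^{-2})$.

*Step 5: unrestricted rounds.* We may assume $\Lambda\le\alpha^{-1/2}$. Let $K$ range over the powers of two in $[\alpha^{-1},c_1\alpha^{-2}/2]$. There are $\Omega(\log(1/\alpha))$ of them. *Phase $K$* consists of the steps with $K<A_\tau\le2K$. Let $D_K^P$ be the sum of $\ell_\tau^P$ over this phase, and put $H_K(P)=\mathbb E_PD_K^P$. The phases are disjoint, so (9) gives
$$\sum_KH_K(P)\le\Lambda\qquad(P\in\mathcal P).\tag{15}$$

Fix $P\in\mathcal P'$. By (11), with probability at least $1/4$ the clock advances by at least $K-2$ during phase $K$. By (12), for small $\alpha$, the probability that $\sum_\tau E_\tau^P>K/4$ is at most $1/8$. Summing (13) over the phase, we find some $P'\in\mathcal N_\rho(P)$ with
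$$\pi_P\big(D_K^{P'}\ge c\rho^2K\big)\ge\frac1{8(|X|+1)}.$$
This event is determined at time $T_{2K}$. Take $\rho=\rho_K=c_2/\sqrt K$, with $c_2$ small. By (10), the event has probability at least $1/(16(|X|+1))$ under $\pi_{P'}$. Consequently
$$\sum_{P'\in\mathcal N_{\rho_K}(P)}H_K(P')\ge c_3>0\qquad(P\in\mathcal P').\tag{16}$$

The distribution $P'$ may differ from phase to phase, so we average over $P$. Use Lebesgue measure in the coordinates $\ln P$ modulo constants. In these coordinates, $\mathcal P$ has finite volume, $\mathcal P'$ has positive volume, and each map $P\mapsto P_x$ is a translation. Integrating (16) over $\mathcal P'$ gives $\int_{\mathcal P}H_K\ge c_4>0$ for every $K$. Integrating (15) over $\mathcal P$ then gives $\Lambda=\Omega(\log(1/\alpha))$. ∎

This completes the proof of Theorem 1.

## 5 Implementation with Many Items

The constants in Theorem 1 depend on $X$, which may have $2^n$ members. For standard models of dependence, the overhead is only polynomial in $n$.

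Fix an integer $D\ge1$ and a real $W>0$. Let $\mathcal M_n$ be the Markov random fields on $\{0,1\}^n$, $n\ge2$, of the form
$$P(x)\propto\exp\Big(\sum_{1\le|B|\le D}\theta_Bx_B\Big),\qquad\sum_{B\ni a}|\theta_B|\le W\ \text{ for each item }a.$$

**Corollary 1.** *Fix $D$, $W$, $\varepsilon$, and $1\le h\le D$. Let each item be sensitive and let $|B|=h$. Consider estimating $\theta_B$ to within $\alpha$, with accuracy and worst disclosure taken over $\mathcal M_n$. There are constants $c,\alpha_0>0$, independent of $n$, such that the following hold for $\alpha\le\alpha_0$.*

*(a) Scheme A succeeds with $h$ rounds, $n^{O(1)}\alpha^{-2}$ providers, and disclosure $n^{O(1)}\alpha^{-2/h}$.*

*(b) Every accurate protocol has disclosure at least $c\alpha^{-2/h}$.*

*(c) Every accurate one-round protocol has disclosure at least $c\alpha^{-2}$.*

*Proof.* (a) Take $U=V_D$. Under any $Q\in\mathcal M_n$, each pattern on at most $D$ items has probability at least $(1+e^W)^{-D}$, given all other items. If $u\in U$ has degree $i$, each coefficient of degree $i$ is an alternating sum of $u$ over $2^i$ such patterns, whatever the other items are. Each such coefficient is therefore $O(Q[u^2]^{1/2})$.

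Subtract these at most $n^i$ terms and repeat at the next lower degree. This proves (1) with $\kappa=n^{O(1)}$. The alternating sum that defines $\theta_B$ annihilates $V_{h-1}$. Theorem 2 with $d=i=h$ thus gives mean squared error $n^{O(1)}/m$ and the stated disclosure.

(b) Apply Theorem 3 with $P$ uniform and with the items of $B$ as the $\varphi_i$. Once $\Lambda$ exceeds a constant, all the tilts involved lie in $\mathcal M_n$. The tilt by $\sigma v$ changes $\theta_B$ by exactly $\sigma$, so $c_h\Lambda^{-h/2}\le2\alpha$.

(c) Use the same $P$ and $\varphi_i$, with the constant $\rho=\min(1,W)$. In one round, provider $j$'s posterior depends only on the public coins and its own message. The laws of this pair under $P$ and $P_J$ are within a factor $2^h$. So (7), (8), and Lemma 3 give
$$\sum_j\mathbb E_P\big(q^P_{j,\rm end}[v]-P[v]\big)^2=O(\Lambda).$$
By Lemma 2, $\mathrm{TV}(\pi_P,\pi_{P\oplus3\alpha v})=O(\alpha\sqrt\Lambda)$. Accuracy requires this distance to be at least $1/3$. ∎

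In (a), a provider receives one polynomial of degree at most $D$, evaluates it, and returns one bit. The miner must fit the model and compute its moments. We make no claim that these computations are efficient.

## 6 Final Remarks

Under our assumptions, the power of perturbation guidance is decided by one algebraic quantity: how many sensitive events must be multiplied before a tilt can change the measure. For support, guidance saves at most a constant factor. For every measure of order above one, it saves an unbounded factor. This confirms the intuition of [1] for those measures and identifies exactly how far it extends.

The vanishing disclosure applies to each listed attribute separately. An unlisted combination of attributes is protected only by local differential privacy, and listing it may lower the order, as Table 1 shows. We have not determined the leading constants, the best dependence on the number of items, or the rates when some transaction probabilities tend to zero with $\alpha$.
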